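\documentclass{article}

\usepackage{enumitem,amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Exact Stability Region of Random Admissible-Set Scheduling\\
under Measurable Hereditary Interference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Batches of packets arrive at independent random locations, and in every time slot a uniformly chosen set of packets satisfying the interference constraints is transmitted. Bouman, Borst and van Leeuwaarden gave a sufficient condition for stability in terms of finite partitions of the space, and suggested that the mechanism is throughput-optimal under suitable smoothness conditions. We show that no smoothness is needed. Suppose that the arrivals are i.i.d.\ over time, with finite mean and a positive probability of an empty slot. Suppose that the constraints are measurable, allow single packets, forbid two packets at one location, and are closed under taking subsets. Then the system is positive Harris recurrent if and only if $\rho<1$, where $\rho$ is the value of a linear program, and for $\rho\ge1$ no discipline is stable. For $\rho<1$ we also obtain polynomial and exponential moments of the backlog from corresponding moments of the arrivals. The proof counts departure schedules backwards in time.
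\end{abstract}

\section{Introduction}

This paper concerns a slotted wireless system in which packets, called \emph{particles}, arrive in batches at random locations. A set of particles is \emph{admissible} if the interference constraints allow them to be transmitted together. Under \emph{random admissible-set scheduling}, one admissible set of waiting particles is drawn uniformly at random in every slot and leaves the system. The rule has no parameters and uses no information about the traffic. We determine exactly how much traffic it can carry.

The model is due to Bouman, Borst and van Leeuwaarden~\cite{BBL}. They proved stability on a compact subset of $\mathbb{R}^d$ under two main hypotheses. First, the number $A$ of arrivals per slot satisfies $\E[A\log(1+A)]<\infty$. Second, the space has a finite partition such that the traffic can be carried by time-sharing between collections of regions that never interfere. They considered it plausible that, under some smoothness conditions, such a partition exists whenever stability can be achieved at all. They left open both this question and the problem of finding a more explicit criterion. We know of no later work that strengthens their theorem.

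With finitely many locations, MaxWeight scheduling is throughput-optimal~\cite{TE92}. It can lose this property when users come and go~\cite{VBS09}, and grouping the users into regions restores it in a number of spatial scenarios~\cite{VBY11}. Discretization also underlies recent work of Yao, Kowalik and Grosof~\cite{YKG26} on a related model, in which jobs have a continuum of resource requirements with a Lipschitz density. Other stability results in continuous space concern different service mechanisms: greedy polling of one customer at a time~\cite{LU}, first-come-first-served access~\cite{BF11,BFF25}, and simultaneous transmission at interference-dependent rates~\cite{SB}.

We assume only that admissibility is measurable, that single particles are admissible, that two particles at one location are not, and that subsets of admissible sets are admissible. The arrivals are as in~\cite{BBL}, except that only $\E A<\infty$ is required. We define a load $\rho$ by a linear program and improve the result of~\cite{BBL} in three ways.
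\begin{itemize}
\item Random admissible-set scheduling is stable if $\rho<1$, and no discipline is stable if $\rho\ge1$. No compactness, continuity, or bound on the size of admissible sets is needed.
\item The partition condition implies $\rho<1$, and we give a smoothness condition under which the two are equivalent. Without smoothness, the true stability threshold can exceed the best threshold obtainable from partitions by an arbitrarily large factor.
\item The stationary backlog was shown in~\cite{BBL} to have a logarithmic moment. We prove that for $\rho<1$ it has a $p$-th moment if $\E A^{p+1}<\infty$, and that this condition is necessary when $\rho>0$. If $A$ has an exponential moment, then so does the backlog, and the system is geometrically ergodic.
\end{itemize}

By the second point, the general result cannot be reached by refining a partition. We use a counting argument instead, which compares the randomness spent by the scheduler with the information needed to reconstruct the evolution backwards in time. It is close in spirit to entropy compression~\cite{Moser09,AIV} and to the comparison of forward and reversed paths in fluctuation theorems~\cite{Crooks99}. The duality that we use is an analogue of the duality between tilings and fractional covers of graphons~\cite{HHP}, and the last step is a look-back argument in the manner of Loynes~\cite{Loynes62}.

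Section~\ref{sec:model} defines the model and the load. Section~\ref{sec:main} states the main result, compares it with the partition condition and gives examples. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:concl} mentions what remains open. Standard facts are collected in Appendix~\ref{app:prelim}, and three deferred proofs are given in Appendix~\ref{app:details}.

\section{Model description}\label{sec:model}

Let $H$ be a standard Borel space, for instance a Borel subset of $\mathbb{R}^d$, and let $\nu$ be a probability measure on $H$, possibly with atoms. Let $\Psi$ be the space of finite counting measures on $H$, with the $\sigma$-field generated by the maps $y\mapsto y(B)$. We write $0$ for the empty configuration, $|y|=y(H)$, and $y(w)=\int w\,dy$. For a tuple $s=(s_1,\dots,s_k)$ we put $\delta_s=\delta_{s_1}+\dots+\delta_{s_k}$, and $s_{<j}$, $s_{\ge j}$, etc., denote the corresponding subtuples. Particles at the same location are regarded as distinct. In particular, a sum $\sum_{x\in y}$ has $|y|$ terms.

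The particles arriving in slots $t=1,2,\dots$ form i.i.d.\ configurations $A_t\in\Psi$. Each consists of a random number of batches, with mean $\lambda$. The batch sizes are i.i.d.\ with mean $\beta$, and the batch locations are i.i.d.\ with law $\nu$. The number, sizes and locations are independent. We let $A$ be distributed as $|A_1|$, and assume throughout that
\[
\E A=\lambda\beta<\infty,\qquad 0<\PP(A=0)<1 .
\]

\paragraph{Random admissible-set scheduling.}
A configuration $y$ is admissible if $F(y)=1$, where $F:\Psi\to\{0,1\}$ is measurable. We assume throughout that
\begin{enumerate}[label=(F\arabic*)]
\item $F(y)=1$ if $|y|\le1$;
\item $F(y)=0$ if $y(\{x\})\ge2$ for some $x\in H$;
\item $F(z)=1$ if $z\le y$ and $F(y)=1$.
\end{enumerate}
Conditions (F1) and (F2) are those of~\cite{BBL}. The heredity condition (F3) says that silencing a transmitter does not harm the others, as in the protocol model and the fixed-power SINR model~\cite{GK00}. It is not listed in~\cite{BBL}, but Example~\ref{ex:hered} shows that it cannot be omitted there either.

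Let $Z(y)$ be the number of admissible sets of particles of $y$, the empty set included. In configuration $y$ the scheduler selects each of these sets with probability $1/Z(y)$. For all $y,z\in\Psi$,
\begin{equation}\label{eq:Z}
1+|y|\le Z(y)\le Z(y+z)\le 2^{|z|}Z(y).
\end{equation}
The first inequality follows from (F1) and the last from (F3).

\paragraph{System dynamics.}
The configuration after slot $t$ is
\[
Y_t=Y_{t-1}+A_t-R_t ,
\]
where $R_t$ is the set selected from $Y_{t-1}+A_t$. Thus $(Y_t)_{t\ge0}$ is a Markov chain on $\Psi$. We write $\PP_y$ and $\E_y$ when $Y_0=y$. By a \emph{discipline} we mean any way of choosing admissible sets $R_t$ of particles of $Y_{t-1}+A_t$, even one that knows the future arrivals. Unless stated otherwise, the discipline is random admissible-set scheduling.

\paragraph{Weights and load.}
Let $\cS_k=\{s\in H^k:F(\delta_s)=1\}$. A \emph{weight} is a measurable function $w:H\to[0,1]$ such that
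\begin{equation}\label{eq:weight}
w(s_1)+\dots+w(s_k)\le1\quad\text{for $\nu^k$-almost every $s\in\cS_k$ and every $k\ge1$.}
\end{equation}
Weights play the role of fractional cliques in graph theory and of dual feasible functions in bin packing~\cite{Lueker83}. We define
\begin{equation}\label{eq:rho}
\omega=\sup\Big\{\int w\,d\nu:\ w\text{ is a weight}\Big\},\qquad \rho=\lambda\beta\,\omega .
\end{equation}
The number $\omega\in[0,1]$ depends only on $F$ and $\nu$.

\paragraph{The partition condition.}
Let $P_1,\dots,P_n$ be a measurable partition of $H$ with all $\nu(P_i)>0$. Following~\cite{BBL}, call $S\subseteq\{1,\dots,n\}$ \emph{guaranteed} if every choice of one point from each $P_i$, $i\in S$, is admissible. The \emph{partition condition} of~\cite{BBL} holds if there are such a partition and a probability vector $(\alpha_S)$ on its guaranteed sets with
\begin{equation}\label{eq:partition}
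\lambda\beta\,\nu(P_i)<\sum_{S\ni i}\alpha_S,\qquad i=1,\dots,n .
\end{equation}

\section{Main result}\label{sec:main}

Our main result is the following. It is contained in Lemma~\ref{lem:lower} and Theorem~\ref{thm:full} below.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold for every initial configuration.
\begin{enumerate}[label=(\roman*)]
\item If $\rho<1$, then $(Y_t)$ is positive Harris recurrent, and the law of $Y_t$ converges in total variation to the invariant probability measure $\pi$.
\item If $\rho\ge1$, then $|Y_t|\to\infty$ in probability under every discipline. If $\rho>1$, then moreover $\liminf_t|Y_t|/t\ge\rho-1$ almost surely.
\item Let $\rho<1$ and $p>0$. If $\E A^{p+1}<\infty$, then $\int|y|^p\,\pi(dy)<\infty$, and the converse holds when $\rho>0$. If $A$ has a finite exponential moment, then so does $|y|$ under $\pi$, and the convergence in (i) is geometric.
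\end{enumerate}
\end{thm}

Thus $1/\omega$ is the capacity of the system, and random admissible-set scheduling is stable whenever any discipline is. The next proposition, proved in Appendix~\ref{app:partition}, relates this criterion to that of~\cite{BBL}. Its second part supplies a smoothness condition of the kind sought there.

\begin{prop}\label{prop:partition}
The partition condition implies $\rho<1$. The converse holds if $H$ is a compact metric space, $\nu$ has full support, and for every $k$, $\nu^k$-almost every point of $\cS_k$ is an interior point of $\cS_k$.
\end{prop}

In homogeneous systems the linear program has a closed-form solution. Let
\[
\mu=\sup\{k:\nu^k(\cS_k)>0\}\in\{1,2,\dots,\infty\}.
\]

\begin{cor}\label{cor:sym}
Suppose that a group of measurable bijections of $H$ acts transitively and preserves both $\nu$ and $F$. Then $(Y_t)$ is positive Harris recurrent if and only if $\lambda\beta<\mu$.
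\end{cor}

\begin{proof}
The constant $1/\mu$ is a weight, so $\omega\ge1/\mu$. Let $k\ge2$ satisfy $\nu^k(\cS_k)>0$. The function $x\mapsto\nu^{k-1}\{s:(x,s)\in\cS_k\}$ is invariant under the group, and hence constant. Since $\cS_k$ is symmetric in its coordinates, integrating~\eqref{eq:weight} over $\cS_k$ gives $k\int w\,d\nu\le1$ for every weight $w$. This inequality is trivial for $k=1$. Hence $\omega=1/\mu$, and Theorem~\ref{thm:main} applies.
\end{proof}

For the protocol model on a circle of length one, with uniform arrivals and reuse distance $r<1$, we have $\mu=\lceil1/r\rceil-1$, the threshold found in~\cite{BBL}. The corollary applies equally to any isometry-invariant constraint on a torus or a sphere with uniform arrivals. The load can also be computed for some inhomogeneous systems.

\begin{exmp}
Let $H=\mathbb{R}$, let $\nu$ be arbitrary, and call a set admissible if its particles are at mutual distances at least $r>0$. Then
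\[
\omega=\sup_{x\in\mathbb{R}}\nu\big([x,x+r)\big).
\]
Indeed, the indicator of $[x,x+r)$ is a weight. Conversely, sample $X_1,\dots,X_n$ independently from $\nu$, and let $m_n$ be the largest number of sample points in an interval $[x,x+r)$. Sorting the sample and grouping the ranks modulo $m_n$ splits it into $m_n$ admissible sets. Hence each weight satisfies $\sum_{i\le n}w(X_i)\le m_n$ almost surely. Divide by $n$, and apply the law of large numbers on the left and the Glivenko--Cantelli theorem on the right.
\end{exmp}

The next example shows that partitions may capture only an arbitrarily small fraction of the capacity, even for a translation-invariant pairwise constraint.

\begin{exmp}
Let $H=\mathbb{R}/\mathbb{Z}$ with Lebesgue measure $\nu$, and fix $n\ge1$. Let $U=-U$ be a dense open set with $0\in U$ and $\nu(U)<1/n$. Call a set admissible if no two of its particles have their difference in $U$. Choosing the points one at a time gives
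\[
\nu^{n+1}(\cS_{n+1})\ge\prod_{i=1}^{n}\big(1-i\nu(U)\big)>0 .
\]
By Corollary~\ref{cor:sym}, the system is stable whenever $\lambda\beta<n+1$. On the other hand, if $P$ and $P'$ have positive measure, then $P-P'$ contains an interval by Steinhaus's theorem, and so meets $U$. Hence no partition has a guaranteed set with two elements, and the partition condition reduces to $\lambda\beta<1$.
\end{exmp}

\begin{exmp}\label{ex:hered}
Without (F3), neither $\rho<1$ nor the partition condition implies stability. Let $H=\{1,2,3\}$, and let the admissible configurations be $\delta_1+\delta_2+\delta_3$ and those with at most one particle. Let the arrival rates at the three points be $0.9$, $0.9$ and $0.1$. Then $\rho=0.9$, and~\eqref{eq:partition} holds with $\alpha_{\{1,2,3\}}=1$. However, $Y_t(\{1\})+Y_t(\{2\})-Y_t(\{3\})$ gains $1.7$ per slot on average from arrivals, and loses at most $1$ per slot from departures. It therefore grows linearly.
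\end{exmp}

Here is an informal explanation of Theorem~\ref{thm:main}(i). A slot in which there are $Z$ admissible sets adds $\log Z$ to the entropy of the evolution. Now suppose that we see the particles in their order of departure and wish to recover the evolution. Going backwards in time, we must decide at each arrival which of the particles present is the newcomer. By duality, a fresh particle can be viewed as a member of a random admissible set of mean size about $1/\omega$, and such a set can be specified at cost $\log Z$. So identifying newcomers costs about $\omega\log Z$ per particle, or $\rho\log Z$ per slot. When $\rho<1$, the two accounts agree only if $Z$ is typically not large. By~\eqref{eq:Z}, the backlog is then not large either.

\section{Proof}\label{sec:proof}

We begin with the dual form of~\eqref{eq:rho}. A \emph{fractional schedule} is a finite sequence $g=(g_1,\dots,g_K)$ of bounded measurable functions $g_k:H^k\to[0,\infty)$ such that $g_k$ vanishes outside $\cS_k$. Its length and its coverage are
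\[
|g|=\sum_{k=1}^K\int g_k\,d\nu^k,\qquad
h_g(x)=\sum_{k=1}^K\sum_{j=1}^k\int g_k(s_{<j},x,s_{>j})\prod_{i\ne j}\nu(ds_i).
\]
For bounded measurable $\varphi$ we then have
\begin{equation}\label{eq:cover}
\int \varphi\,h_g\,d\nu=\sum_{k=1}^K\int g_k(s)\sum_{j=1}^k\varphi(s_j)\,\nu^k(ds).
\end{equation}
The following lemma is proved in Appendix~\ref{app:dual}.

\begin{lem}\label{lem:dual}
The supremum in~\eqref{eq:rho} is attained. For every $\kappa>\omega$ there is a fractional schedule $g$ with $|g|\le\kappa$ and $h_g\ge1$.
\end{lem}

An optimal weight gives a lower bound on the backlog.

\begin{lem}\label{lem:lower}
Let $w$ attain the supremum in~\eqref{eq:rho}, and put $V_0=0$ and $V_t=(V_{t-1}+A_t(w)-1)^+$. Under every discipline, almost surely $|Y_t|\ge V_t$ for all $t$. Consequently, Theorem~\ref{thm:main}(ii) holds.
\end{lem}

\begin{proof}
There are countably many finite sets of batches, and the locations of $k$ distinct batches have law $\nu^k$. By (F2), the particles of an admissible set belong to distinct batches. Hence, almost surely, every admissible set of particles that arrived after time $0$ has total weight at most one. Let $Y'_t$ be the part of $Y_t$ that arrived after time $0$. By (F3),
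\[
Y'_t(w)\ge\big(Y'_{t-1}(w)+A_t(w)-1\big)^+,
\]
so $|Y_t|\ge Y'_t(w)\ge V_t$ by induction.

The increments $A_t(w)-1$ are i.i.d.\ with mean $\rho-1$, and equal $-1$ with positive probability. If $\rho\ge1$, then $V_t\to\infty$ in probability by Theorem~\ref{thm:lindley}(a). Finally, $V_t\ge\sum_{i\le t}(A_i(w)-1)$, so the law of large numbers gives $\liminf_t V_t/t\ge\rho-1$.
\end{proof}

We turn to stability. The first step is a randomized rule for guessing which particle of a configuration has just arrived. One should read $b(x,y)$ as the probability of pointing at the particle $x$ when the other particles form the configuration $y$. It is essential that~\eqref{eq:b3} holds for every $y$, however atypical.

\begin{lem}\label{lem:guess}
For every $\kappa>\omega$ there are a measurable function $b:H\times\Psi\to(0,1]$ and a constant $C_0<\infty$ such that, for all $y\in\Psi$,
\begin{align}
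&\sum_{x\in y}b(x,y-\delta_x)\le1,\label{eq:b1}\\
&b(x,y)\ge\frac1{2(|y|+1)}\quad\text{for all }x\in H,\label{eq:b2}\\
&\int\log\frac1{b(x,y)}\,\nu(dx)\le\kappa\log Z(y)+C_0 .\label{eq:b3}
\end{align}
\end{lem}

\begin{proof}
Take $g=(g_1,\dots,g_K)$ from Lemma~\ref{lem:dual}. For $y,z\in\Psi$, let $Z_i(y,z)$ be the number of sets of $i$ particles of $y$ whose addition to $z$ gives an admissible configuration. Counting such sets with one marked particle gives
\begin{equation}\label{eq:double}
\sum_{x\in y}Z_i(y-\delta_x,z+\delta_x)=(i+1)Z_{i+1}(y,z).
\end{equation}
For $1\le j\le k\le K$ and $s\in H^k$, define
\[
q_{k,j}(s,y)=\frac{Z_{k-j}\big(y+\delta_{s_{>j}},\,\delta_{s_{\le j}}\big)}{k\,Z_{k-j+1}\big(y+\delta_{s_{\ge j}},\,\delta_{s_{<j}}\big)} .
\]
By~\eqref{eq:double}, the numerator vanishes whenever the denominator does, and we then set $q_{k,j}=0$. These ratios have two properties.

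First, fix the coordinates $s_i$, $i\ne j$. For $x\in y$, the denominator of $q_{k,j}((s_{<j},x,s_{>j}),y-\delta_x)$ is $kZ_{k-j+1}(y+\delta_{s_{>j}},\delta_{s_{<j}})$, which does not depend on $x$. Applying~\eqref{eq:double} to the pair $(y+\delta_{s_{>j}},\delta_{s_{<j}})$ and keeping only the terms with $x\in y$, we get
\begin{equation}\label{eq:qsum}
\sum_{x\in y}q_{k,j}\big((s_{<j},x,s_{>j}),\,y-\delta_x\big)\le\frac{k-j+1}{k}\le1 .
\end{equation}

Second, let $s\in\cS_k$. Then all numerators are at least one, because $s_{>j}$ completes $s_{\le j}$ to an admissible set. The product over $j$ telescopes, and~\eqref{eq:Z} gives
\begin{equation}\label{eq:qprod}
\prod_{j=1}^kq_{k,j}(s,y)=\frac{Z_0(y,\delta_s)}{k^kZ_k(y+\delta_s,0)}\ge\frac1{k^kZ(y+\delta_s)}\ge\frac1{(2K)^KZ(y)} .
\end{equation}

Now put
\[
b_{k,j}(x,y)=\int q_{k,j}\big((s_{<j},x,s_{>j}),y\big)\prod_{i\ne j}\nu(ds_i),\qquad
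b(x,y)=\frac1{2(|y|+1)}+\frac1{2K^2}\sum_{k=1}^K\sum_{j=1}^kb_{k,j}(x,y).
\]
Then~\eqref{eq:b2} is clear, and~\eqref{eq:b1} follows from~\eqref{eq:qsum}. Applying~\eqref{eq:b1} to $y+\delta_x$ shows that $b\le1$.

For $s\in\cS_k$, the inequality $\log v\le v$ and~\eqref{eq:qprod} give
\[
\sum_{j=1}^k\log\frac1{b(s_j,y)}\le\log Z(y)+K\log(2K)+\sum_{j=1}^k\frac{q_{k,j}(s,y)}{b(s_j,y)} .
\]
Moreover,
\[
\int\frac{q_{k,j}(s,y)}{b(s_j,y)}\,\nu^k(ds)=\int\frac{b_{k,j}(x,y)}{b(x,y)}\,\nu(dx)\le2K^2 .
\]
We apply~\eqref{eq:cover} to the bounded non-negative function $\varphi=\log(1/b(\cdot,y))$. Since $h_g\ge1$ and $|g|\le\kappa$, we obtain
\[
\int\varphi\,d\nu\le\int\varphi\,h_g\,d\nu\le\kappa\log Z(y)+\kappa K\log(2K)+2K^4\max_k\|g_k\|_\infty ,
\]
which is~\eqref{eq:b3}.
\end{proof}

The next lemma is the backward count. Let $J\subseteq\{1,\dots,T\}$, and suppose that one particle arrives at location $X_t$ in each slot $t\in J$. A \emph{departure map} is a function $d:J\to\{1,\dots,T+1\}$ with $d(t)\ge t$. Here $d(t)$ is the slot in which particle $t$ leaves, and the value $T+1$ means that it is still present after slot $T$. Define
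\[
\Pi(d)=\prod_{t\in J}b\Big(X_t,\sum_{u\in J:\ u<t\le d(u)}\delta_{X_u}\Big),\qquad \Xi=\sum_d\Pi(d),
\]
where the last sum is over all departure maps. It can have $(T+1)!$ terms, but its mean is only exponential in $T$.

\begin{lem}\label{lem:count}
If $b$ satisfies~\eqref{eq:b1} and the $X_t$, $t\in J$, are i.i.d., then $\E\,\Xi\le4^T$.
\end{lem}

\begin{proof}
Let $n=|J|$. We relabel the particles in their order of departure. For each $d$, choose a representation $d(t)=e_{\sigma(t)}$, where $e_1\le\dots\le e_n$ and $\sigma:J\to\{1,\dots,n\}$ is a bijection. Distinct maps $d$ give distinct pairs $(e,\sigma)$. Let $X'_1,\dots,X'_n$ be i.i.d.\ with the same law as the $X_t$. For fixed $d$, the mean of $\Pi(d)$ does not change if every $X_t$ is replaced by $X'_{\sigma(t)}$. Therefore
\begin{equation}\label{eq:relabel}
\E\,\Xi\le\sum_e\E\sum_\sigma\prod_{t\in J}b\Big(X'_{\sigma(t)},\sum_{i\in U_t\setminus\{\sigma(t)\}}\delta_{X'_i}\Big).
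\end{equation}
Here $e$ ranges over the non-decreasing sequences in $\{1,\dots,T+1\}^n$, $\sigma$ ranges over the bijections with $e_{\sigma(t)}\ge t$ for all $t\in J$, and
\[
U_t=\{\sigma(u):u\in J,\ u\le t\le e_{\sigma(u)}\}=\{i:e_i\ge t\}\setminus\{\sigma(u):u\in J,\ u>t\}.
\]
The second expression shows that $U_t$ is determined by $e$ and the values of $\sigma$ after time $t$.

Fix $e$ and $X'_1,\dots,X'_n$, and consider the following random procedure. Go through $t\in J$ in decreasing order. At step $t$, set $\sigma(t)=l\in U_t$ with probability $b(X'_l,\sum_{i\in U_t\setminus\{l\}}\delta_{X'_i})$, and abort with the remaining probability. This is well defined by~\eqref{eq:b1}. Each product in~\eqref{eq:relabel} is the probability that the procedure returns the corresponding $\sigma$. Hence the sum over $\sigma$ is at most one. The number of sequences $e$ is $\binom{n+T}{n}\le4^T$.
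\end{proof}

For the rest of this section we assume that $\rho<1$. Fix $\kappa>\omega$ with $\lambda\beta\kappa<1$, and take $b$ and $C_0$ from Lemma~\ref{lem:guess}. Put
\[
\eta=\frac{1-\lambda\beta\kappa}{6},\qquad \xi_t=|A_t|\,\ind_{\{|A_t|>M\}},
\]
where the integer $M\ge1$ is so large that $\E\xi_1<\eta$. This is possible because $\E A<\infty$. For $T\ge1$, consider the event
\[
E_T=\Big\{|Y_0|+\sum_{t=1}^T\xi_t\le4\eta T\Big\}\cap\Big\{|Y_t|>2\eta(T-t)\text{ for }t=1,\dots,T\Big\}.
\]

\begin{lem}\label{lem:excursion}
There are constants $c_1>0$ and $C_1<\infty$ such that $\PP_y(E_T)\le C_1e^{-c_1T}$ for all $y\in\Psi$ and $T\ge1$.
\end{lem}

\begin{proof}
We first split the arrivals into streams to which Lemma~\ref{lem:count} applies. In every slot $t\le T$ with $|A_t|\le M$, give the arriving particles distinct colours from $\{1,\dots,M\}$, uniformly at random. The colours do not affect the dynamics. The initial particles and all other arrivals stay uncoloured. Their number is $N=|y|+\sum_{t\le T}\xi_t$.

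Let $J_m$ be the set of slots in which a particle of colour $m$ arrives. Let $X^m_t$ be the location of that particle, and let $Y^m_t$ be the part of $Y_t$ with colour $m$. Since the slots are i.i.d., the $X^m_t$, $t\in J_m$, are i.i.d.\ conditionally on $J_m$. Also, for measurable $B\subseteq H$,
\begin{equation}\label{eq:colour}
\PP(t\in J_m,\ X^m_t\in B)=\frac1M\E\big[A_t(B)\,\ind_{\{|A_t|\le M\}}\big]\le\frac{\lambda\beta}M\,\nu(B).
\end{equation}
We will not need any independence between colours. Define
\[
L=\sum_{t=1}^T\log Z(Y_{t-1}),\qquad
Q_t=\sum_{m:\ t\in J_m}\log\frac1{b(X^m_t,Y^m_{t-1})},\qquad Q=\sum_{t=1}^TQ_t .
\]

\emph{Step 1: an upper bound on $Q$.}
Let $\mathcal{F}_t$ be the history of the coloured system up to the end of slot $t$. The coloured arrivals of slot $t$ are independent of $\mathcal{F}_{t-1}$. By~\eqref{eq:colour}, \eqref{eq:b3} and $Z(Y^m_{t-1})\le Z(Y_{t-1})$,
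\[
\E_y[Q_t\mid\mathcal{F}_{t-1}]\le\lambda\beta\big(\kappa\log Z(Y_{t-1})+C_0\big).
\]
Since $|Y^m_{t-1}|\le T-1$, \eqref{eq:b2} gives $0\le Q_t\le M\log(2T)$. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:step1}
Q\le(1-6\eta)L+\lambda\beta C_0T+\eta T\log(2T)
\end{equation}
outside an event of probability at most $\exp(-\eta^2T/(2M^2))$.

\emph{Step 2: a lower bound on $Q$.}
Let $\mathcal{G}$ be generated by all arrivals and colours in slots $1,\dots,T$. Given $\mathcal{G}$, an evolution of the system is specified by assigning a departure slot in $\{1,\dots,T+1\}$ to every particle. Each possible evolution has conditional probability
\[
\prod_{t=1}^T\frac1{Z(Y_{t-1}+A_t)}\le e^{-L}.
\]
Let $\Pi_m$ and $\Xi_m$ be the quantities $\Pi$ and $\Xi$ formed from $(X^m_t)_{t\in J_m}$. An evolution consists of departure maps $d_1,\dots,d_M$ for the colours, and one of at most $(T+1)^N$ assignments for the uncoloured particles. Along this evolution, $e^{-Q}=\prod_m\Pi_m(d_m)$. We sum over the possible evolutions, and then enlarge the sum to all choices of departure maps. This gives
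\[
\E_y\big[e^{L-Q}\mid\mathcal{G}\big]\le(T+1)^N\prod_{m=1}^M\Xi_m .
\]
By the conditional Markov inequality, $e^{L-Q}$ exceeds $e^T$ times the right-hand side with probability at most $e^{-T}$. Lemma~\ref{lem:count}, applied conditionally on $J_m$, gives $\PP(\Xi_m>e^{3T})\le4^Te^{-3T}\le e^{-T}$. Hence
\begin{equation}\label{eq:step2}
L\le Q+N\log(2T)+(3M+1)T
\end{equation}
outside an event of probability at most $(M+1)e^{-T}$.

\emph{Step 3: conclusion.}
Suppose that $E_T$ occurs and that~\eqref{eq:step1} and~\eqref{eq:step2} both hold. Since $N\le4\eta T$,
\[
6\eta L\le5\eta T\log(2T)+(\lambda\beta C_0+3M+1)T=5\eta T\log T+O(T).
\]
On the other hand, $Z(Y_t)>2\eta(T-t)$ for $1\le t<T$ by~\eqref{eq:Z}, and so
\[
L\ge\log\big((2\eta)^{T-1}(T-1)!\big)=T\log T-O(T).
\]
The implied constants are deterministic and do not depend on $y$. The two bounds are therefore incompatible once $T$ exceeds some $T_0$ that does not depend on $y$. For such $T$,
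\[
\PP_y(E_T)\le\exp\big(-\eta^2T/(2M^2)\big)+(M+1)e^{-T}.
\]
Enlarging $C_1$ takes care of $T\le T_0$.
\end{proof}

We can now compare the system with a single-server queue fed only by the slots with more than $M$ arrivals. Define
\[
W_0=|Y_0|,\qquad W_t=(W_{t-1}+\xi_t-\eta)^+,\qquad W_\infty=\sup_{t\ge0}\sum_{i=1}^t(\xi_i-\eta).
\]
Since $\E\xi_1<\eta$, the variable $W_\infty$ is almost surely finite. Put $\Gamma=4+M/\eta$.

\begin{lem}\label{lem:dom}
There are constants $c_2>0$ and $C_2<\infty$ such that
\[
\PP_y\big(|Y_t|>\Gamma W_t+u\big)\le C_2e^{-c_2u}\qquad\text{for all }y\in\Psi,\ t\ge0,\ u\ge0 .
\]
\end{lem}

\begin{proof}
For $0\le s\le t$, write $\Sigma_s=\sum_{i=t-s+1}^t\xi_i$. The recursions for $Y$ and $W$ give
\[
|Y_t|\le|Y_{t-s}|+Ms+\Sigma_s,\qquad \Sigma_s\le W_t+\eta s,\qquad |y|+\Sigma_t\le W_t+\eta t .
\]
Suppose that $|Y_t|>\Gamma W_t+u$. We claim that $|Y_{t-s}|\le2\eta s$ for some $s\in\{0,\dots,t\}$. Otherwise $|y|>2\eta t$, so $W_t\ge\eta t$ and $|Y_t|\le W_t+(M+\eta)t\le\Gamma W_t$, a contradiction.

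Let $s$ be the least such index. Then $|Y_t|\le W_t+(M+3\eta)s$. Since $\Gamma=1+(M+3\eta)/\eta$, it follows that
\[
s>\frac{W_t}{\eta}+\frac{u}{M+3\eta}.
\]
In particular, $s\ge1$ and $\Sigma_s\le2\eta s$, so $|Y_{t-s}|+\Sigma_s\le4\eta s$. By the minimality of $s$, we also have $|Y_{t-s+i}|>2\eta(s-i)$ for $i=1,\dots,s$. Thus the process restarted at time $t-s$ realizes the event $E_s$.

Now take a union bound over the possible values of $s$. The Markov property at the deterministic times $t-s$ and Lemma~\ref{lem:excursion} bound the probability in question by $\sum_{s>u/(M+3\eta)}C_1e^{-c_1s}$.
\end{proof}

The remaining parts of Theorem~\ref{thm:main} follow from the two comparisons in Lemmas~\ref{lem:lower} and~\ref{lem:dom}.

\begin{thm}\label{thm:full}
Under the assumptions of Section~\ref{sec:model}, suppose that $\rho<1$.
\begin{enumerate}[label=(\alph*)]
\item The chain $(Y_t)$ is positive Harris recurrent. From every initial state its law converges in total variation to the invariant probability measure $\pi$, and
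\[
\pi\{y:|y|>2u\}\le\PP(\Gamma W_\infty>u)+C_2e^{-c_2u},\qquad u\ge0 .
\]
\item Let $f(u)=u^p$ with $p>0$, or let $f(u)=\log(1+u)$. If $\E[Af(A)]<\infty$, then $\int f(|y|)\,\pi(dy)<\infty$. Moreover, $\E_y\varphi(Y_t)\to\int\varphi\,d\pi$ for every $y$ and every measurable $\varphi$ with $\sup_z|\varphi(z)|/(1+f(|z|))<\infty$.
\item If $\rho>0$ and $\int|y|^p\,\pi(dy)<\infty$ for some $p>0$, then $\E A^{p+1}<\infty$.
\item If $\E e^{\theta_0A}<\infty$ for some $\theta_0>0$, then $\int e^{\theta|y|}\,\pi(dy)<\infty$ for some $\theta>0$. Moreover, there is $r<1$ such that $\|\PP_y(Y_t\in\cdot)-\pi\|_{\rm TV}=O(r^t)$ for every $y$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Theorem~\ref{thm:lindley}(b), $W_t$ converges in law to $W_\infty$ for every initial state. By Lemma~\ref{lem:dom}, there is therefore an $n$, not depending on $y$, such that $\liminf_t\PP_y(|Y_t|\le n)\ge1/2$. Lemma~\ref{lem:empty} then gives an $\varepsilon>0$ with
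\begin{equation}\label{eq:atom}
\liminf_{t\to\infty}\PP_y(Y_t=0)\ge\varepsilon\qquad\text{for all }y\in\Psi .
\end{equation}
Let $\tau=\min\{t\ge1:Y_t=0\}$. By~\eqref{eq:atom} and the Markov property, $\PP_y(\tau<\infty\mid Y_0,\dots,Y_t)\ge\varepsilon$ for all $t$. L\'evy's zero--one law gives $\PP_y(\tau<\infty)=1$. Also $\PP_0(Y_1=0)\ge\PP(A=0)>0$, so Theorem~\ref{thm:atom} applies. By~\eqref{eq:atom} we have $\E_0\tau<\infty$, which gives positive Harris recurrence and convergence.

Since $W_t$ is stochastically dominated by $|y|+W_\infty$, Lemma~\ref{lem:dom} gives
\begin{equation}\label{eq:tail}
\sup_t\PP_y(|Y_t|>2u)\le\PP\big(\Gamma(|y|+W_\infty)>u\big)+C_2e^{-c_2u}.
\end{equation}
Taking $y=0$ and letting $t\to\infty$ proves the bound on $\pi$.

(b) We have $\xi_1\le|A_1|$. Hence $\E f(W_\infty)<\infty$, by Theorem~\ref{thm:lindley}(b) for powers and by Lemma~\ref{lem:log} for the logarithm. By~\eqref{eq:tail}, the variables $f(|Y_t|)$ are then stochastically dominated by one integrable variable, and so are uniformly integrable. Both assertions now follow from the convergence in total variation.

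(c) By Lemma~\ref{lem:lower} and (a), the law of $|y|$ under $\pi$ stochastically dominates the limit law of $V_t$. Theorem~\ref{thm:lindley}(b) then gives $\E[A_1(w)^{p+1}]<\infty$. The locations are independent of the batch numbers and sizes, so $\E[A_1(w)\mid|A_1|]=\omega|A_1|$. Jensen's inequality gives $\omega^{p+1}\E A^{p+1}<\infty$, and $\omega>0$ by assumption.

(d) This part is proved in Appendix~\ref{app:geo}.
\end{proof}

\begin{rem}
Parts (a), (b) and (d) do not use the batch structure. They need only that the $A_t$ are i.i.d.\ point processes with mean measure $\lambda\beta\,\nu$ and $\PP(A=0)>0$; see~\eqref{eq:colour}. The locations within one slot may depend on each other in any way.
\end{rem}

\begin{rem}\label{rem:robust}
Exact uniformity of the selection is not needed for stability. Let $\rho<\vartheta\le1$, and consider a rule that depends only on the current configuration $y$. Suppose that it selects each admissible set of particles with probability at most $CZ(y)^{-\vartheta}$, and that for $y\ne0$ it selects the empty set with probability bounded away from one. Step~2 of Lemma~\ref{lem:excursion} then gives $\vartheta L\le Q+N\log(2T)+O(T)$. Choose $\kappa$ with $\lambda\beta\kappa<\vartheta$ and put $6\eta=\vartheta-\lambda\beta\kappa$. The coefficient of $L$ in~\eqref{eq:step1} becomes $\vartheta-6\eta$, and the rest of the proof changes only in its constants. So Theorem~\ref{thm:full} holds for this rule. The case $\vartheta=1$ covers the boundedly weighted rules considered in~\cite{BBL}.
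\end{rem}

\section{Concluding remarks}\label{sec:concl}

For measurable constraints satisfying (F1)--(F3), and for the arrivals of Section~\ref{sec:model}, random admissible-set scheduling is stable exactly when $\lambda\beta\omega<1$, and no discipline does better. In the stable case the backlog lies between two single-server queues, up to a constant factor and an error with an exponential tail.

Our constants depend on the fractional schedule in Lemma~\ref{lem:dual} and deteriorate quickly as $\rho\uparrow1$. They do not determine the heavy-traffic growth of the backlog. We have also not addressed the distributed implementation asked for in~\cite{BBL}. Remark~\ref{rem:robust} shows that a rather crude approximation of the uniform distribution would be enough.

\appendix

\section{Preliminary results}\label{app:prelim}

We use the following standard facts about Markov chains with an atom; see~\cite[Chapters~10, 13 and~15]{MT93}.

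\begin{thm}\label{thm:atom}
Let $(Y_t)$ be a Markov chain on a standard Borel space, with a state $0$ such that $\PP_0(Y_1=0)>0$. Let $\tau=\min\{t\ge1:Y_t=0\}$, and suppose that $\PP_y(\tau<\infty)=1$ for every $y$.
\begin{enumerate}[label=(\alph*)]
\item If $\E_0\tau=\infty$, then $\PP_0(Y_t=0)\to0$.
\item If $\E_0\tau<\infty$, then the chain is positive Harris recurrent, and its invariant probability measure $\pi$ satisfies $\|\PP_y(Y_t\in\cdot)-\pi\|_{\rm TV}\to0$ for every $y$.
\item If there is $\gamma>0$ such that $\E_ye^{\gamma\tau}<\infty$ for every $y$, then there is $r<1$ such that this distance is $O(r^t)$ for every $y$.
\end{enumerate}
\end{thm}

Next, let $D,D_1,D_2,\dots$ be i.i.d.\ and integrable, with partial sums $S_t$, and let $W_\infty=\sup_{t\ge0}S_t$. For a constant $W_0\ge0$, the recursion $W_t=(W_{t-1}+D_t)^+$ has the solution
\begin{equation}\label{eq:lindley}
W_t=\max\Big\{W_0+S_t,\ \max_{0\le s\le t}(S_t-S_{t-s})\Big\}.
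\end{equation}
The inner maximum has the law of $\max_{s\le t}S_s$. Hence $W_t$ is stochastically dominated by $W_0+W_\infty$, and for $W_0=0$ it increases stochastically to $W_\infty$. The next theorem is classical; see~\cite[Chapters~III, VIII and~X]{Asm03}. The moment criterion goes back to Kiefer and Wolfowitz~\cite{KW56}.

\begin{thm}\label{thm:lindley}
\begin{enumerate}[label=(\alph*)]
\item If $\E D\ge0$ and $\PP(D\ne0)>0$, then $W_\infty=\infty$ almost surely, and $W_t\to\infty$ in probability.
\item If $\E D<0$, then $W_\infty<\infty$ almost surely, and $W_t$ converges in law to $W_\infty$. For $p>0$ we then have $\E W_\infty^p<\infty$ if and only if $\E(D^+)^{p+1}<\infty$.
\end{enumerate}
\end{thm}

For completeness we prove the logarithmic version of the moment bound.

\begin{lem}\label{lem:log}
If $\E D<0$ and $C=\E[|D|\log(1+|D|)]<\infty$, then $\E\log(1+W_\infty)\le C/|\E D|$.
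\end{lem}

\begin{proof}
Let $\Phi(v)=\int_0^{v^+}\log(1+u)\,du$ for $v\in\mathbb{R}$. Then $|\Phi'(v+x)-\Phi'(v)|\le\log(1+|x|)$. So for $v\ge0$,
\[
\Phi\big((v+D)^+\big)=\Phi(v+D)\le\Phi(v)+D\log(1+v)+|D|\log(1+|D|).
\]
Start from $W_0=0$, take expectations and sum over $t<T$. This gives $|\E D|\sum_{t<T}\E\log(1+W_t)\le CT$. The summands increase to $\E\log(1+W_\infty)$.
\end{proof}

The last preliminary is an observation from~\cite{BBL}.

\begin{lem}\label{lem:empty}
If $|y|\le n$, then $\PP_y(Y_n=0)\ge(\PP(A=0)/2)^n$.
\end{lem}

\begin{proof}
A non-empty configuration has $Z\ge2$, so it loses a particle with probability at least $1/2$. The system is empty at time $n$ if no particles arrive in the first $n$ slots and a particle leaves in each of these slots in which one is present.
\end{proof}

\section{Proof details}\label{app:details}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

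Condition~\eqref{eq:weight} is not affected by changing $w$ on a $\nu$-null set. The weights thus form a bounded convex subset of $L^2(\nu)$. This subset is closed, since a convergent sequence has an almost everywhere convergent subsequence. It is therefore weakly compact, and the supremum in~\eqref{eq:rho} is attained.

Fix $\kappa'\in(\omega,\kappa)$, and let
\[
\mathcal{C}=\{f\in L^1(\nu):\ f\le h_g\text{ a.e.\ for some fractional schedule $g$ with }|g|\le\kappa'\}.
\]
This set is convex and contains all non-positive integrable functions. We claim that the constant function $1$ lies in its closure. If not, the Hahn--Banach theorem gives a bounded measurable $\varphi$ with
\begin{equation}\label{eq:sep}
\int\varphi\,d\nu>\sup_{f\in\mathcal{C}}\int\varphi f\,d\nu .
\end{equation}
Testing against non-positive $f$ shows that $\varphi\ge0$ almost everywhere and that $\int\varphi\,d\nu>0$. Let
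\[
m=\sup_{k:\ \nu^k(\cS_k)>0}\ \operatorname*{ess\,sup}_{s\in\cS_k}\ \sum_{j=1}^k\varphi(s_j).
\]
Since $\cS_1=H$, we have $m\ge\operatorname{ess\,sup}\varphi>0$. For each $m'<m$ there is a $k$ such that the set $B=\{s\in\cS_k:\sum_j\varphi(s_j)>m'\}$ has positive measure. Consider the fractional schedule whose only non-zero component is $g_k=\kappa'\ind_B/\nu^k(B)$. By~\eqref{eq:sep} and~\eqref{eq:cover}, $\int\varphi\,d\nu>\kappa'm'$. Hence $m<\infty$ and $\int\varphi\,d\nu\ge\kappa'm$. After a change on a null set, $\varphi/m$ is then a weight with integral at least $\kappa'>\omega$. This contradiction proves the claim.

By the claim, there is a fractional schedule $g$ with $|g|\le\kappa'$ and $\int(1-h_g)^+d\nu\le\kappa-\kappa'$. Add $(1-h_g)^+$ to $g_1$, which is allowed by (F1). The result has length at most $\kappa$ and coverage at least one everywhere.\qed

\subsection{Proof of Proposition~\ref{prop:partition}}\label{app:partition}

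Suppose that~\eqref{eq:partition} holds. Choose $\varepsilon\in(0,1)$ such that $\lambda\beta\nu(P_i)\le(1-\varepsilon)\sum_{S\ni i}\alpha_S$ for all $i$. Let $w$ be a weight, and let $w_i$ be its $\nu$-average over $P_i$. If $S$ is guaranteed, then averaging~\eqref{eq:weight} over $\prod_{i\in S}P_i$ gives $\sum_{i\in S}w_i\le1$. Hence
\[
\lambda\beta\int w\,d\nu=\sum_i\lambda\beta\nu(P_i)w_i\le(1-\varepsilon)\sum_S\alpha_S\sum_{i\in S}w_i\le1-\varepsilon ,
\]
and so $\rho<1$.

Conversely, suppose that $\rho<1$ and that the topological assumptions hold. By Lemma~\ref{lem:dual}, there is a fractional schedule $g$ with $\lambda\beta|g|<1$ and $h_g\ge1$. For $\varepsilon>0$, partition $H$ into the Voronoi cells $P_1,\dots,P_n$ of a maximal $\varepsilon$-separated set, breaking ties by index. Each cell has diameter at most $2\varepsilon$. Each also contains an open ball, and so has positive measure.

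Call a box $P_{i_1}\times\dots\times P_{i_k}$ \emph{good} if it is contained in $\cS_k$. By (F2), the indices of a good box are distinct, so they form a guaranteed set. Let $g^\varepsilon$ be the restriction of $g$ to the good boxes. Every interior point of $\cS_k$ lies in a good box when $\varepsilon$ is small enough. By dominated convergence, $h_{g^\varepsilon}\to h_g$ in $L^1(\nu)$ as $\varepsilon\to0$.

Add $(1-h_{g^\varepsilon})^+$ to $g^\varepsilon_1$. For small $\varepsilon$ this gives a fractional schedule $g'$, supported on good boxes, with $h_{g'}\ge1$ and $\lambda\beta|g'|<1$. Let $\alpha_S$ be the fraction of the length of $g'$ carried by the good boxes with index set $S$. By~\eqref{eq:cover} with $\varphi=\ind_{P_i}$,
\[
\sum_{S\ni i}\alpha_S=\frac1{|g'|}\int_{P_i}h_{g'}\,d\nu\ge\frac{\nu(P_i)}{|g'|}>\lambda\beta\,\nu(P_i),
\]
which is~\eqref{eq:partition}.\qed

\subsection{Proof of Theorem~\ref{thm:full}(d)}\label{app:geo}

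The variable $\xi_1-\eta$ has negative mean and a finite exponential moment. Hence there is $\theta_1>0$ with $\zeta=\E e^{\theta_1(\xi_1-\eta)}<1$. Bounding the maximum in~\eqref{eq:lindley} by a sum gives
\[
\E_ye^{\theta_1W_t}\le e^{\theta_1|y|}\zeta^t+\frac1{1-\zeta}.
\]
We have $|Y_t|\le\Gamma W_t+(|Y_t|-\Gamma W_t)^+$. By Lemma~\ref{lem:dom} and the Cauchy--Schwarz inequality, there are therefore $\theta>0$, $C_3<\infty$ and an integer $\ell_0$ such that
\begin{equation}\label{eq:exp}
\E_ye^{\theta|Y_t|}\le C_3\qquad\text{for all $y\in\Psi$ and }t\ge\ell_0|y| .
\end{equation}
Letting $t\to\infty$ gives $\int e^{\theta|y|}\,\pi(dy)\le C_3$.

By~\eqref{eq:exp}, Markov's inequality and Lemma~\ref{lem:empty}, there are $\varepsilon\in(0,1)$ and an integer $\ell\ge\max(\ell_0,1)$ such that the time $t(y)=\ell(1+|y|)$ satisfies $\PP_y(Y_{t(y)}=0)\ge\varepsilon$ for all $y$. For $0<\gamma\le\theta/\ell$, Jensen's inequality and~\eqref{eq:exp} give
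\[
\E_y\big[e^{\gamma t(Y_{t(y)})}\ind_{\{Y_{t(y)}\ne0\}}\big]\le\E_ye^{\gamma t(Y_{t(y)})}-\varepsilon\le e^{\gamma\ell}C_3^{\gamma\ell/\theta}-\varepsilon .
\]
Fix $\gamma$ so small that the right-hand side is at most $1-\varepsilon/2$.

Define stopping times by $T_0=0$ and $T_{j+1}=T_j+t(Y_{T_j})$. Let $I$ be the first $j\ge1$ with $Y_{T_j}=0$. The variable $e^{\gamma T_j}\ind_{\{I\ge j\}}$ is determined by the history up to time $T_{j-1}$. The strong Markov property at $T_{j-1}$ and induction give
\[
\E_y\big[e^{\gamma T_j}\ind_{\{I\ge j\}}\big]\le e^{\gamma t(y)}(1-\varepsilon/2)^{j-1},\qquad j\ge1 .
\]
In particular, $I<\infty$ almost surely. Since $\tau\le T_I$, summing over $j$ gives $\E_ye^{\gamma\tau}\le(2/\varepsilon)e^{\gamma t(y)}$ for every $y$. Theorem~\ref{thm:atom}(c) completes the proof.\qed

\end{document}
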